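# Periodic Schedules Are the Only Obstruction to Linear Memory Output Feedback for Stabilizable Fuzzy Systems under Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a discrete-time interval type-2 (IT2) fuzzy plant with bounded i.i.d. fading can be stabilized in mean square by linear memory output feedback (MOF) of some length. The premise variable is treated as a free signal subject to a closed transition constraint. The gains may depend, possibly discontinuously, on finitely many present and past premise values and channel reports, but the controller has no clock and no internal state. It is proved that such a controller exists if and only if the plant is stabilizable by some causal linear law and every periodic schedule admits a memory law of the same period. Only periods below an explicit bound need to be examined. When the memberships and the fading coefficient are measured, the second condition is a sign test at the blocking zeros of the lifted plant. This extends the parity interlacing theorem of Youla, Bongiorno and Lu from time-invariant plants to switched, parameter-varying and fuzzy plants with measured schedules. Examples show that the first obstruction can have any period, and that discontinuous gains can be indispensable.

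## I. Introduction

Takagi–Sugeno (T–S) models describe a nonlinear plant as a convex combination of linear ones, and IT2 models allow the weights of this combination to be uncertain [2]. A design is usually required to work for every trajectory of the weights. In this form the problem also contains switched and linear parameter-varying control.

Memory control seeks to reduce conservatism by feeding back several past measurements. Kong and Wang [1] applied MOF to IT2 plants with fading and event-triggered transmission, and reported better $\mathscr H_\infty$ levels as the memory length $\kappa$ grows. Their conditions are only sufficient. When such conditions fail, the designer cannot tell whether $\kappa$ is too small, the certificate is conservative, or no controller exists. The underlying question is which plants can be stabilized with *some* amount of memory.

For one time-invariant plant the answer is classical. An MOF controller is a stable system, and a stable stabilizing controller can be truncated to finite memory. The criterion is therefore the parity interlacing property of Youla, Bongiorno and Lu [3], [4]; see [5] for finite-memory design in that setting. The obstruction disappears if the controller has a clock [6], [7]. The periodic memory controllers of [8], [9] use a clock, and the time-varying strong stabilization problem of [10] also allows dependence on absolute time.

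For scheduled plants, exact results are available for dynamic controllers that need not be stable [11], [12], and for state feedback [13]. Gains depending on past modes or memberships are standard [11], [14]. To the author's knowledge, however, no necessary and sufficient condition is known for scheduled MOF, or for stabilization by a stable scheduled controller. The plant has no transfer function, and one clock-free law must serve uncountably many schedules.

The idea of this paper is that a schedule which is not locally periodic can itself serve as a clock. This is the content of Krieger's marker lemma in symbolic dynamics [15]. It is implemented here with the ruling-set procedure of [16], and combined with periodic restarting of a controller, as in [7]. Only the periodic stretches of the schedule then need separate treatment. The contributions are as follows.

(1) For IT2 plants with arbitrary partial channel information, scheduled linear MOF is shown to be as powerful for stabilization as any stable scheduled linear controller. Its existence is reduced exactly to ordinary stabilizability and to periodic schedules of bounded period (Theorem 1).

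(2) For measured memberships and fading, the periodic condition is shown to be parity interlacing on an interval determined by the probability of the schedule (Theorem 2). For stabilizable polytopic plants with rational data, measured and unconstrained memberships and no fading, this gives a terminating decision procedure.

(3) Two limitations are established. A plant can fail although all its frozen models are stable. A two-rule plant can admit an MOF controller although none with continuous gains exists, whatever the memory length.

**Notations.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\mathbf 1\{\cdot\}$ an indicator. The letters $c\ge1$ and $\lambda\in(0,1)$ without subscripts denote constants that may change from line to line. A *blocking zero* of a rational matrix is a point at which all its entries vanish.

## II. Model Description and Problem Formulation

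### A. Discrete-Time IT2 T–S Fuzzy Systems

Consider the $r$-rule plant

$$
\begin{aligned}
x(t+1)&=\sum_{i=1}^r m_i(t)\big(A_ix(t)+\xi(t)B_iu(t)+E_id(t)\big),\\
y(t)&=\sum_{i=1}^r m_i(t)C_ix(t),\qquad z(t)=\sum_{i=1}^r m_i(t)H_ix(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$ and $m_i(t)=m_i(\theta(t),\varphi(t))$. The measured premise variable $\theta(t)$ lies in a compact metric space $\Theta$. The unknown weight $\varphi(t)$ lies in another compact metric space and selects a point in the footprint of uncertainty. The functions $m_i$ are continuous and nonnegative, and sum to one. The disturbance $d$ is zero except in Corollary 3.

The premise variable obeys $(\theta(t),\theta(t+1))\in R$ for all $t\in\mathbb Z$. Here $R\subset\Theta\times\Theta$ is closed, and every point has a predecessor and a successor. Arbitrary variation is the case $R=\Theta\times\Theta$. Rate bounds, and switching constrained by a finite graph, are other cases.

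### B. Fading Channel

As in [1], the packet of past outputs is multiplied by one coefficient $\xi(t)$. The controllers below are linear in the packet, so this factor has been moved to the input in (1). A constant actuator efficiency is absorbed in $B_i$.

The controller receives a channel report $s(t)$ in a Borel set $S\subset\mathbb R$. The pairs $(s(t),\xi(t))$ are i.i.d., and $\xi$ is bounded. A constant report means that no channel information is available. The sequence $\sigma(t)=(\theta(t),s(t))$ is called the *schedule*.

The plant has *full information* if $s=\xi$ and the $m_i$ do not depend on $\varphi$. It has *no fading* if $s=\xi=1$.

A *scenario* is a realization of these processes on a filtration $(\mathcal F_t)_{t\ge0}$ such that:

- $\theta(t)$ and $\varphi(t)$ are $\mathcal F_t$-measurable;
- $(s(t),\xi(t))$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$;
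- $x(0)$ and the values of $y$ and $\sigma$ at negative times are $\mathcal F_0$-measurable, and arbitrary apart from the constraint $R$.

State-dependent memberships are thus included. A scenario shifted in time is again a scenario.

### C. MOF Controllers

A *stable controller* is a law

$$
u(t)=\sum_{h\ge0}K_h\big(\sigma(t),\sigma(t-1),\dots\big)\,y(t-h),\qquad \|K_h\|\le c\beta^h, \tag{2}
$$

with Borel gains and $\beta\in(0,1)$. This covers state-space controllers with bounded scheduled matrices whose own dynamics are uniformly exponentially stable.

It is an *MOF controller of length $\kappa$* if $K_h=0$ for $h\ge\kappa$ and the gains depend only on $\sigma(t),\dots,\sigma(t-\kappa+1)$.

### D. Closed-Loop System

Put $X(t)=(x(t),y(t-1),y(t-2),\dots)$ and

$$
|X(t)|^2=|x(t)|^2+\sum_{h\ge1}\beta^h|y(t-h)|^2 .
$$

The closed loop is $X(t+1)=L(t)X(t)$, where $L(t)$ is $\mathcal F_{t+1}$-measurable and uniformly bounded.

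**Definition 1.** Controller (2) *stabilizes* the plant if, in every scenario,

$$
\mathbb E\big[|x(t)|^2\mid\mathcal F_0\big]\le c\lambda^t|X(0)|^2,\qquad t\ge0. \tag{3}
$$

Since $|y|\le c|x|$, such a bound for $x(t)$ implies one for $X(t)$. For finite memory the choice of $\beta$ is immaterial. Both remarks also apply to (5) below.

**Definition 2.** The plant is *stabilizable* if there is a *reference law*

$$
u(t)=\sum_{j=0}^tF_{t,j}(\sigma(0),\dots,\sigma(t))\,y(j),
$$

with each $F_{t,j}$ bounded and Borel, such that in every scenario

$$
\mathbb E\big[|x(t)|^2\mid\mathcal F_0\big]\le c_0\lambda_0^t|x(0)|^2,\qquad c_0\ge1,\quad 0<\lambda_0<1. \tag{4}
$$

A reference law may use a clock and unbounded memory, and need not be stable. Any exponentially stabilizing observer-based design provides one.

**Definition 3.** A *cycle of period $p$* is a $p$-periodic sequence $\bar\sigma=(\bar\theta,\bar s)$ that obeys $R$ and satisfies

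$$
q=\prod_{t=0}^{p-1}\mathbb P\{s(t)=\bar s(t)\}>0 .
$$

It is *memory stabilizable* if there is a law $u(t)=\sum_{h<\ell}\bar K_h(t)y(t-h)$, with $p$-periodic gains, such that in every scenario with $\theta=\bar\theta$,

$$
\mathbb E\big[|x(t)|^2\,\mathbf 1\{s(j)=\bar s(j),\ 0\le j<t\}\mid\mathcal F_0\big]\le c\lambda^t|X(0)|^2. \tag{5}
$$

## III. Main Results

The first theorem shows that cycles are the only obstacle to replacing a reference law by an MOF controller.

**Theorem 1.** For the plant of Section II, the following statements are equivalent.

1. Some stable controller stabilizes the plant.
2. The plant is stabilizable and every cycle is memory stabilizable.
3. Some MOF controller stabilizes the plant.

Given (4), it suffices in statement 2 to consider periods $p<N$, where $N\ge2$ is any integer with

$$
c_0\lambda_0^{N/2}<1-\sqrt{\lambda_0}. \tag{6}
$$

If $R=\Theta\times\Theta$, the MOF gains can be chosen to depend on each premise value only through its cell in a finite partition of $\Theta$.

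**Proof.** Statement 3 implies statement 1 by definition.

Assume statement 1. Since $R$ is compact, there is a Borel map assigning a predecessor to each point of $\Theta$. Use it to generate a past for $\theta(0)$, fix the past reports, and set the past outputs to zero. Then (2) becomes a reference law.

Next fix a cycle. Take $\theta=\bar\theta$, and $s=\bar s$ at negative times. As long as $s$ follows $\bar s$, the gains of (2) are the $p$-periodic matrices $K_h(\bar\sigma(t),\bar\sigma(t-1),\dots)$. Multiply the corresponding transition operators by $\mathbf 1\{s(t)=\bar s(t)\}$. By (3), they satisfy the hypothesis of Lemma A1 in the Appendix. Discarding the terms with $h\ge\ell$ changes them by $O(\beta^{\ell/2})$. Lemma A1 therefore gives (5) for large $\ell$, which proves statement 2.

It remains to construct an MOF controller from (4) and the cycles of period less than $N$.

*Step 1: A finite family of periodic laws.* Let $a\ge1$ bound all $\|A_i\|$, and put $\eta=a^{-2N}/2$. Partition $S$ into finitely many Borel cells, each of which is a single atom or has probability at most $\eta$. Partition $\Theta$ into finitely many Borel cells of diameter at most $\delta$. Let $\mathcal W$ be the set of product cells, and let $w(t)\in\mathcal W$ be the cell containing $\sigma(t)$.

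Call $\bar w\in\mathcal W^{\mathbb Z}$ *realizable* if its least period $p$ is less than $N$ and some path obeying $R$ passes through its premise cells at $p+1$ consecutive times.

We claim that, for a sufficiently fine partition of $\Theta$, each realizable $\bar w$ has a $p$-periodic finite-memory law such that

$$
\mathbb E\big[|X(\tau+k)|^2\,\mathbf 1\{w(j)=\bar w(j),\ \tau\le j<\tau+k\}\mid\mathcal F_\tau\big]\le c_1\lambda_1^k|X(\tau)|^2 \tag{7}
$$

in every scenario and for all $\tau,k\ge0$, with $\lambda_1\in(0,1)$.

If one report cell of $\bar w$ has probability at most $\eta$, take $u=0$. Over one period, $|x|^2$ grows by at most $a^{2N}$, and the conditional probability of following $\bar w$ is at most $\eta$. This gives (7).

Otherwise the report cells form a periodic sequence $\bar s$ of atoms. Suppose that the claim fails along partitions with $\delta\to0$. There are finitely many choices of $p$ and $\bar s$. After shifting and passing to a subsequence, we may fix both and assume that the witnessing paths $\theta_0,\dots,\theta_p$ converge. The limit obeys $R$. Its endpoints coincide, because $\theta_0$ and $\theta_p$ share a cell. It therefore defines a cycle $(\bar\theta,\bar s)$ of period $p<N$.

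Choose a law satisfying (5) for this cycle. The estimate holds from every starting phase, since fewer than $p$ bounded steps lead to phase zero.

Given any scenario, let $\tilde L(t)$ be the transition operator of this law. Let $L(t)$ be the operator obtained by replacing $\theta$ with $\bar\theta$, keeping $\varphi$, $s$ and $\xi$. Multiply both by $\mathbf 1\{w(t)=\bar w(t)\}$. Then $L$ satisfies the hypothesis of Lemma A1 by (5). Uniform continuity of the $m_i$ makes $\|\tilde L(t)-L(t)\|$ uniformly small far enough along the subsequence. Lemma A1 gives (7), a contradiction. The claim follows.

Fix such a partition. Choose the law for one sequence in each shift orbit, and use its shifts for the others. This is consistent because the law has period $p$. There are finitely many realizable sequences, so the memory length $\ell$ and the constants $c_1,\lambda_1$ can be taken common to all of them.

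*Step 2: Restart times.* Let $M>2N$ be an integer, to be fixed in Step 5, and put

$$
W(t)=(w(t-M),\dots,w(t-1)).
$$

Call $t$ *periodic* if $W(t)$ extends to a sequence of period less than $N$, and *free* otherwise. A *run* is a maximal interval of times of one type.

Two sequences of periods $p$ and $p'$ that agree at $p+p'$ consecutive places coincide [17]. Hence a periodic time has a unique extension, and this extension is realizable. If $t<t'\le t+M-2N$ are both periodic, their words overlap in at least $2N$ places. Their extensions then agree, and all times between them are periodic. Consequently, the extension is constant on each periodic run, and distinct periodic runs start more than $M-2N$ steps apart.

Give the words in $\mathcal W^M$ distinct binary labels of length $b=1+\lfloor M\log_2|\mathcal W|\rfloor$, and label $t$ by $W(t)$. Free times $t<t'<t+N$ have different labels, since $W(t)=W(t')$ would give $W(t)$ the period $t'-t$.

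Let $T_0$ be the set of free times. For $i=1,\dots,b$, obtain $T_i$ from $T_{i-1}$ by deleting every time whose $i$th bit is $1$ and which lies at distance less than $N$ from a time in $T_{i-1}$ whose $i$th bit is $0$. Put $D=bN$. Three properties follow.

- Distinct elements of $T_b$ are at least $N$ apart, since otherwise they would agree in every bit.
- Every free time is within $D$ of $T_b$, since a time deleted in round $i$ is within $N$ of one that survives that round.
- Whether $t\in T_b$ depends only on the words $W(t')$ with $|t'-t|\le D$.

Call $t$ a *marker* if $t-D\in T_b$. Markers are at least $N$ apart and are recognized from $w(t-2D-M),\dots,w(t-1)$. Every free time $t$ is followed by a marker in $[t,t+2D]$.

Call $t$ a *restart* if $t$ and $t-1$ have different types, or if $t$ is a free marker. This event is $\mathcal F_t$-measurable. Every free time $t$ has a restart in $[t-2D,t]$. Indeed, otherwise this whole interval would be free, and the marker following $t-2D$ would be a restart in it.

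*Step 3: The controller.* Let $\tau\le t$ be the latest restart, with $\tau=-\infty$ if there is none. Define

$$
u(t)=
\begin{cases}
\displaystyle\sum_{j=\tau}^{t}F_{t-\tau,\,j-\tau}(\sigma(\tau),\dots,\sigma(t))\,y(j), & t\text{ free},\\[3mm]
\displaystyle\sum_{0\le h<\ell,\ t-h\ge\tau}\bar K_h(t)\,y(t-h), & t\text{ periodic}.
\end{cases}\tag{8}
$$

In the second line, $\bar K$ is the law of Step 1 for the extension of $W(t)$. By the shift convention, $\bar K_h(t)$ depends only on $W(t)$.

In the first line $t-\tau\le2D$. In the second, $\tau$ matters only if $t-\tau<\ell$. Thus (8) has bounded gains and is an MOF controller of length

$$
\kappa=4D+M+\ell+1 .
$$

*Step 4: The cost of one segment.* Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the positive restarts, set to $\infty$ once they are exhausted. These are stopping times. Call $[\tau_i,\tau_{i+1})$ a *segment*. Its type is known at time $\tau_i$.

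For $i\ge1$ and $\tau=\tau_i<\infty$, the controller ignores all outputs before $\tau$. We obtain

$$
\mathbb E\big[|x(\tau+k)|^2\,\mathbf 1\{\tau+k\le\tau_{i+1}\}\mid\mathcal F_\tau\big]\le
\begin{cases}
c_0\lambda_0^k|x(\tau)|^2,&\text{free segment},\\
c_2\lambda_1^k|x(\tau)|^2,&\text{periodic segment}.
\end{cases}\tag{9}
$$

The first line is (4), because the trajectory agrees up to $\tau_{i+1}$ with that of the reference law started at $\tau$.

For the second line, the event $\tau+k\le\tau_{i+1}$ forces $w(j)=\bar w(j)$ for $\tau\le j<\tau+k-1$, where $\bar w$ is the extension of $W(\tau)$. Apply (7) with zero initial memory, and allow one further bounded step. The resulting constant $c_2\ge1$ does not depend on $M$.

Put

$$
\mu_0=\sqrt{\lambda_0},\qquad \Lambda_0=\frac{c_0}{1-\mu_0},\qquad
\mu_1=\sqrt{\lambda_1},\qquad \Lambda_1=\frac{c_2}{1-\mu_1}.
$$

Fix $t\ge1$ and cut the segments at $t$. Give a free segment of length $k$ the weight $\Lambda_0\mu_0^k$, and a periodic one the weight $\Lambda_1\mu_1^k$. Divide (9) by this weight and sum over $k$. With $\tau'=\min(\tau_{i+1},t)$, this yields

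$$
\mathbb E\left[\frac{|x(\tau')|^2}{\text{weight of }[\tau_i,\tau')}\,\Big|\,\mathcal F_{\tau_i}\right]\le|x(\tau_i)|^2\qquad\text{on }\{\tau_i<t\}. \tag{10}
$$

For the first segment, (10) holds with right-hand side $c_3|X(0)|^2$, where $c_3$ may depend on $M$. If that segment is free, its length is at most $2D+1$ and all gains are bounded. If it is periodic, use (7) with the initial memory, setting any entries before the latest restart to zero.

Let $Q_t$ be the product of the weights of all segments in $[0,t)$. Successive conditioning in (10) gives

$$
\mathbb E\big[|x(t)|^2/Q_t\mid\mathcal F_0\big]\le c_3|X(0)|^2. \tag{11}
$$

*Step 5: The total cost.* By (6),

$$
\bar\mu=\max\big(\Lambda_0^{1/N}\mu_0,\ \mu_1\big)<1 .
$$

A free run of length $k$ contains at most $k/N+2$ segments, so its total weight is at most $\Lambda_0^2\bar\mu^k$. A periodic run is one segment, of weight at most $\Lambda_1\bar\mu^k$. At most $t/(M-2N)+2$ periodic runs meet $[0,t)$, and there is at most one more free run than periodic runs. Hence, on every sample path,

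$$
Q_t\le\Lambda_0^2\,\big(\Lambda_0^2\Lambda_1\big)^{t/(M-2N)+2}\,\bar\mu^{\,t}.
$$

None of $\Lambda_0,\Lambda_1,\bar\mu$ depends on $M$. Choose $M$ so that $(\Lambda_0^2\Lambda_1)^{1/(M-2N)}\bar\mu<1$. Then (11) implies (3), which proves statement 3.

Finally, suppose $R=\Theta\times\Theta$. Let $[\theta]$ be the nearest point to $\theta$ in a fine finite net, with ties broken in a fixed order. Replacing $\theta$ by $[\theta]$ in both plant and controller gives another scenario. Restoring $\theta$ in the plant alone is a uniformly small perturbation, so Lemma A1 preserves (3). The gains now depend on $\theta$ only through $[\theta]$. $\square$

With full information, the condition on cycles can be made explicit. Along a cycle, (1) is a deterministic $p$-periodic system. Stacking its inputs and outputs over one period gives

$$
x((k+1)p)=\Phi x(kp)+\mathbf BU(k),\qquad Y(k)=\mathbf Cx(kp)+\mathbf DU(k),
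$$

where $\mathbf D$ is strictly block lower triangular. With $\zeta$ denoting a delay of one period, put

$$
G(\zeta)=\mathbf D+\zeta\mathbf C(I-\zeta\Phi)^{-1}\mathbf B,\qquad \Delta(\zeta)=\det(I-\zeta\Phi).
$$

**Theorem 2.** A plant with full information is stabilized by some MOF controller, equivalently by some stable controller, if and only if it is stabilizable and every cycle satisfies

$$
\Delta(\zeta)>0\quad\text{at every real blocking zero }\zeta\text{ of }G\text{ with }|\zeta|\le\sqrt q. \tag{12}
$$

It suffices to check the periods $p<N$, with $N$ as in (6).

**Proof.** By Theorem 1, it is enough to show that a cycle of a stabilizable plant is memory stabilizable exactly when (12) holds.

Put $\varrho=\sqrt q$. The reports follow the cycle for $k$ periods with probability $\varrho^{2k}$. By (4), the reference law therefore makes $\varrho^k|x(kp)|$ decay exponentially along the cycle.

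It follows that $(\varrho\Phi,\mathbf B)$ is stabilizable, since no input affects an uncontrollable mode. Also, $(\mathbf C,\varrho\Phi)$ is detectable, since an unobservable initial state produces $y\equiv0$ and hence $u\equiv0$. In particular, every zero of $\Delta$ in $|\zeta|\le\varrho$ is a pole of $G$, and so is not a blocking zero.

A $p$-periodic memory law lifts to $U=K(\zeta)Y$, where $K$ is a real polynomial matrix and $K(0)$ is block lower triangular. Every such $K$ arises in this way. The nonzero eigenvalues of the closed loop over one period are the reciprocals of the zeros of

$$
\chi(\zeta)=\det\begin{bmatrix}I-\zeta\Phi&-\zeta\mathbf B\\-K(\zeta)\mathbf C&I-K(\zeta)\mathbf D\end{bmatrix}
=\Delta(\zeta)\det\big(I-K(\zeta)G(\zeta)\big). \tag{13}
$$

Thus (5) holds exactly when $\chi$ has no zero in $|\zeta|\le\varrho$.

Since $K(0)\mathbf D$ is strictly block lower triangular, $\chi(0)=1$. If (5) holds, then $\chi>0$ on $[-\varrho,\varrho]$. At a blocking zero $\chi=\Delta$, which proves (12).

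Conversely, assume (12). To ensure causality, delay the input by one period and consider

$$
A'=\varrho\begin{bmatrix}\Phi&\mathbf B\\0&0\end{bmatrix},\qquad
B'=\varrho\begin{bmatrix}0\\I\end{bmatrix},\qquad
C'=\begin{bmatrix}\mathbf C&\mathbf D\end{bmatrix}.
$$

This system is stabilizable and detectable. Its transfer matrix is $\varrho\zeta\,G(\varrho\zeta)$, and $\det(I-\zeta A')=\Delta(\varrho\zeta)$. The only possible new blocking zero is $\zeta=0$, where $\Delta=1$.

Lemma A2 therefore supplies a stable stabilizing controller $K'$. A sufficiently long Taylor polynomial of $K'$ also stabilizes, by uniform convergence on the closed unit disk. With this polynomial, set $K(\zeta)=\zeta K'(\zeta/\varrho)$. Then $K(0)=0$, and (13) has no zero in $|\zeta|\le\varrho$. $\square$

The next two corollaries describe the role of the channel. The first does not require full information.

**Corollary 1.** Suppose that the law of the report has no atoms, or that $R$ admits no periodic path. Then the IT2 plant (1) has a stabilizing MOF controller if and only if it is stabilizable.

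**Proof.** There are no cycles, so Theorem 1 applies. $\square$

**Corollary 2.** Consider a one-rule plant $(A,B,C)$ with $\Theta$ a single point and $s=\xi$. Let $q_*$ be the largest mass of an atom of $\xi$, with $q_*=0$ if there is none. A stabilizing MOF controller exists if and only if the plant is stabilizable and $\det(I-\zeta A)>0$ at every real blocking zero of

$$
g(\zeta)=\zeta C(I-\zeta A)^{-1}B
$$

with $|\zeta|\le\sqrt{q_*}$.

**Proof.** Assume stabilizability. The case $q_*=0$ is Corollary 1, so let $q_*>0$.

A cycle with $\bar s\equiv0$ has $\mathbf B=0$. Then $\sqrt q\,\Phi$ is stable, and $\Delta>0$ on the whole interval in (12). Necessity now follows from the constant cycle at the heaviest atom: use this observation if that atom is zero, and Theorem 2 otherwise.

For sufficiency, take a cycle with some $\bar s(j)\ne0$. Let $\zeta\ne0$ be a real blocking zero with $|\zeta|\le\sqrt q\le q_*^{p/2}$. Comparing power series gives the identity

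$$
\sum_{i=0}^{p-1}\omega^{i-j}G_{ij}(\omega^p)=\bar s(j)\,g(\omega).
$$

Hence $g$ vanishes at every $p$th root $\omega$ of $\zeta$. Moreover,

$$
0\ne\Delta(\zeta)=\prod_{\omega^p=\zeta}\det(I-\omega A).
$$

Conjugate roots contribute positive products, and real roots contribute positive factors by hypothesis. So (12) holds. $\square$

The controllers obtained above also tolerate dynamic event triggering of the kind introduced in [18]. Let $\tilde y(t)$ be the packet of the last $\kappa$ outputs. Suppose that the controller uses the last released packet $\tilde y(t_k)$, while the schedule remains available and the fading acts afresh at every step. A packet is released at time zero and whenever

$$
|\tilde y(t)-\tilde y(t_k)|^2>\varpi(t)/\nu+\rho|y(t)|^2 .
$$

Let $\varepsilon(t)$ be the packet error after this decision, and let

$$
\varpi(t+1)=\mu\varpi(t)+\rho|y(t)|^2-|\varepsilon(t)|^2,\qquad \varpi(0)\ge0,\quad 0<\mu<1,\quad \nu\mu\ge1 .
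$$

**Corollary 3.** For any stabilizing MOF controller and all sufficiently small $\rho>0$, this event-triggered loop is mean-square exponentially stable. From zero initial data, it has a finite $\mathscr H_\infty$ level from adapted disturbances $d$ to $z$.

**Proof.** The rule keeps $\varpi\ge0$. Telescoping gives, for $1\le\alpha\le1/\mu$,

$$
\sum_{t<T}\alpha^t|\varepsilon(t)|^2\le\varpi(0)+\rho\sum_{t<T}\alpha^t|y(t)|^2 .
$$

The loop is $X(t+1)=L(t)X(t)+v(t)$, with $|v|\le c(|\varepsilon|+|d|)$. Apply (3) from each starting time, followed by the inequalities of Minkowski and Young. For $\alpha\ge1$ close to one,

$$
\sum_{t\le T}\alpha^t\,\mathbb E|X(t)|^2\le c\,\mathbb E\Big[|X(0)|^2+\sum_{t<T}\alpha^t\big(|\varepsilon(t)|^2+|d(t)|^2\big)\Big],
$$

with $c$ independent of $T$ and $\rho$. Substitute the first inequality and absorb the $\rho$ term on the left. Taking $\alpha>1$ and $d=0$ gives stability. Taking $\alpha=1$ gives the gain bound. $\square$

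Theorem 2 leads to the following test. Assume rational matrices, no fading, $m=\theta$ and $R=\Theta\times\Theta$, where $\Theta$ is the unit simplex or its vertex set.

**Algorithm 1.**

1. Enumerate horizons $T$ and causal laws with rational gains that are constant on the cells of a rational grid. Stop when one gives $|x(T)|\le|x(0)|/2$ for all schedules.
2. Repeat this law every $T$ steps, compute constants in (4), and choose $N$ by (6).
3. For each $p<N$, decide whether some cycle and some $\zeta\in[-1,1]$ satisfy $\Delta(\zeta)<0$ and $\Delta(\zeta)G(\zeta)=0$. A stabilizing MOF controller exists exactly when the answer is always negative.

Each test is a first-order sentence over the reals, and is therefore decidable [19]. Step 1 terminates for every stabilizable plant. Indeed, (4) gives a horizon with contraction factor $1/4$, and rounding the premise values and gains changes this factor arbitrarily little. Thus the existence of a sufficient memory length is decidable for stabilizable plants in this class. No efficiency is claimed.

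**Remark 1.** Suppose there is full information and $\xi$ has no atom at zero. If the blended matrices satisfy $C(\theta')B(\theta)\ne0$ for all $(\theta,\theta')\in R$, only periods $p\le n+1$ need to be checked in (12). The subdiagonal blocks of $\mathbf D$ are then nonzero, so $\operatorname{rank}\mathbf D\ge p-1$. At a blocking zero, $\mathbf D=-\zeta\mathbf C(I-\zeta\Phi)^{-1}\mathbf B$ has rank at most $n$.

**Remark 2.** Adjoining a counter modulo $N$ to $\theta$ removes all cycles of period less than $N$. Theorem 1 then recovers the known advantage of periodic control [6]. Without a counter, a cycle violating (12) rules out every design that certifies a controller of the form (2) for all scenarios, whatever its Lyapunov function or memory length.

## IV. Example Studies

The examples are exact. All have full information, and the first two have no fading and arbitrarily varying memberships. Examples 1 and 3 use the minimal system

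$$
A_0=\begin{bmatrix}0&1\\0&3\end{bmatrix},\quad
B_0=\begin{bmatrix}0\\1\end{bmatrix},\quad
C_0=\begin{bmatrix}-2&1\end{bmatrix},\quad
g(\zeta)=\frac{\zeta(1-2\zeta)}{1-3\zeta}.
$$

**Example 1 (the first obstruction can have any period).** For $r\ge2$, let $m(t)$ range over the simplex. Consider the $r$-rule plant with blocks $x_1,\dots,x_r\in\mathbb R^2$, indexed modulo $r$:

$$
\begin{aligned}
x_2(t+1)&=m_1(t)\big(A_0x_1(t)+B_0u(t)\big),\\
x_{i+1}(t+1)&=m_i(t)x_i(t),\qquad 2\le i\le r,\\
y(t)&=m_1(t)C_0x_1(t).
\end{aligned}
$$

The state splits into $r$ independent threads, with thread $j$ visiting block 1 at the times $t\equiv j\pmod r$. At its successive visits $t_0,t_1,\dots$, a thread obeys

$$
\hat x(k+1)=\gamma_k\big(A_0\hat x(k)+B_0\hat u(k)\big),\qquad \hat y(k)=m_1(t_k)C_0\hat x(k),
$$

where $\gamma_k=\prod_{i=1}^r m_i(t_k+i-1)$.

The plant is stabilizable. Take a law $\sum_{j<k}f_{kj}y(j)$ that brings $(A_0,B_0,C_0)$ to zero in four steps, and apply

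$$
\hat u(k)=\sum_{j<k}f_{kj}\,\frac{\gamma_j\cdots\gamma_{k-1}}{m_1(t_j)}\,\hat y(j).
$$

These gains are polynomials in past memberships. Dividing $\hat x(k)$ by $\gamma_0\cdots\gamma_{k-1}$ shows that $\hat x(4)=0$. The same holds by continuity when a factor vanishes.

Now take a cycle whose period $p$ is not a multiple of $r$. Let $\Gamma_j$ be the product of the memberships met by thread $j$ in $pr$ steps. Periodicity gives $\Gamma_{j+p}=\Gamma_j$. These two threads always occupy different blocks, so at each step their memberships have product at most $1/4$. Hence $\Gamma_j\le2^{-pr}$, and the open-loop spectral radius over $pr$ steps is at most $(3\cdot2^{-r})^p<1$. In particular, every frozen model, and every cycle of period less than $r$, is stable without control.

For the cycle that activates rules $1,\dots,r$ in turn, $\Phi=\operatorname{diag}(A_0,0,\dots,0)$, and the only nonzero entry of $G$ is $g$. Thus $G(1/2)=0$ and $\Delta(1/2)=-1/2$. By Theorem 2, no MOF controller of any length stabilizes the plant. The bound $N$ therefore cannot be replaced by a universal constant.

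**Example 2 (continuous gains can fail).** Take two rules with $m_1=1-\theta$ and $m_2=\theta\in[0,1]$, and

$$
A_1=A_2=\begin{bmatrix}0&1&0\\0&0&1\\0&-16&8\end{bmatrix},\qquad
B_1=B_2=\begin{bmatrix}0\\0\\1\end{bmatrix},
$$

$$
C_1=\begin{bmatrix}1&0&0\end{bmatrix},\qquad C_2=\begin{bmatrix}4&-4&1\end{bmatrix}.
$$

With $u=0$, the first state coordinate equals $4^t(\alpha_0+\alpha_1t)$ for $t\ge1$. Hence

$$
y(t)=4^t\big(1+3\theta(t)\big)\big(\alpha_0+\alpha_1(t+e_t)\big),\qquad e_t=\frac{16\theta(t)}{1+3\theta(t)}\in[0,4].
$$

Since $(6+e_6)-(1+e_1)\ge1$, the outputs $y(1)$ and $y(6)$ determine $x(6)$ with bounded coefficients. Three further inputs bring the state to zero, so the plant is stabilizable.

Every cycle has $\Delta(\zeta)=(1-4^p\zeta)^2$, which is positive at every real blocking zero in $[-1,1]$. Theorems 1 and 2 give an MOF controller with piecewise constant gains that works for all membership trajectories.

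No MOF controller with continuous gains stabilizes even all the constant trajectories. Such a controller would give real polynomials $K_\theta(\zeta)$, continuous in $\theta$, for which

$$
\chi_\theta(\zeta)=(1-4\zeta)^2-\zeta K_\theta(\zeta)\big[(1-\theta)\zeta^2+\theta(1-2\zeta)^2\big]
$$

has no zero on $[0,1]\times\{|\zeta|\le1\}$. This set is convex and $\chi_\theta(0)=1$. So $\chi$ has a continuous logarithm on it that is real for real $\zeta$.

Consider the path

$$
\zeta=\frac{1+e^{\mathrm i\psi}}4,\qquad
\theta=\frac{\cos^2(\psi/2)}{\cos^2(\psi/2)+4\sin^2(\psi/2)},\qquad 0\le\psi\le\pi .
$$

The bracket vanishes along it, so $\chi=e^{2\mathrm i\psi}$. The imaginary part of the logarithm changes by $2\pi$, although both endpoints have real $\zeta$. This is a contradiction.

The argument excludes all gains that are polynomials in present and past memberships, of any degree and memory length. Topological obstructions of this type are known for commutative Banach algebras and multidimensional plants [20], [21].

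**Example 3 (fading can help).** Let the one-rule plant $(A_0,B_0,C_0)$ have measured fading that is uniform on $J$ distinct nonzero values. It is stabilizable, because the controller can divide by $\xi(t)$. The blocking zero $1/2$ has $\det(I-A_0/2)<0$, and $q_*=1/J$. By Corollary 2, a stabilizing MOF controller exists exactly when $J\ge5$. Thus none exists over a perfect channel, while one exists for five fading values arbitrarily close to $1$.

## V. Conclusions

For linear controllers scheduled on finitely many past premise values and channel reports, memory stabilization has been reduced exactly to ordinary stabilizability and to cycles of bounded period. With full information, the condition on each cycle is parity interlacing.

Three questions are not settled here. With hidden weights or hidden fading, the cycle condition is exact but has no closed form in this paper. For gains that must be continuous, or depend only on the current membership, the conditions remain necessary but are not claimed to be sufficient; Example 2 disproves sufficiency in the continuous case. Finally, Corollary 3 gives a finite $\mathscr H_\infty$ level and does not identify the optimal one.

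## Appendix

**Lemma A1.** Let $L(t)$ and $\tilde L(t)$ be $\mathcal F_{t+1}$-measurable operators with $\|L(t)\|\le a$ and $\|\tilde L(t)-L(t)\|\le\epsilon$. Suppose that

$$
\mathbb E\big[|L(t+k-1)\cdots L(t)X|^2\mid\mathcal F_t\big]\le c\lambda^k|X|^2
$$

for all $t,k\ge0$ and all $\mathcal F_t$-measurable $X$. If $\epsilon$ is small enough, then $\tilde L$ satisfies an estimate of the same form. The threshold for $\epsilon$ and the new constants depend only on $a,c,\lambda$.

**Proof.** Choose $T$ with $c\lambda^T\le1/16$, and take $\epsilon\le1$ with $T\epsilon(a+1)^{T-1}\le1/4$. The products of $L$ and of $\tilde L$ over $T$ steps then differ in norm by at most $1/4$. By Minkowski's inequality, $T$ steps of $\tilde L$ multiply the conditional root mean square by at most $1/2$. Iterate, and bound the fewer than $T$ remaining steps using $\|\tilde L\|\le a+1$. $\square$

**Lemma A2** ([3]; [4, Sec. 5.3], after a bilinear change of variable). Let $(A,B,C)$ be a real, stabilizable and detectable discrete-time system, and put $P(\zeta)=\zeta C(I-\zeta A)^{-1}B$. The following statements are equivalent.

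1. $\det(I-\zeta A)>0$ at every blocking zero of $P$ in $[-1,1]$.
2. There is a real rational matrix $K$ without poles in $|\zeta|\le1$ such that $\det(I-\zeta A)\det(I-K(\zeta)P(\zeta))$ has no zero in $|\zeta|\le1$.
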